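\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\0{{\bf 0}}
\def\1{{\bf 1}}
\def\R{\mathbb{R}}

\begin{document}

\title{A tight cubic lower bound for continuous memoryless averaging\\ with unordered messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distributed averaging algorithms in which each agent stores and broadcasts one real number, uses a time-invariant update function that may depend on the whole current graph, and must reach the exact average whatever the order in which it lists its neighbors' messages. Olshevsky and Tsitsiklis showed that differentiable algorithms of this kind need order $n^2$ rounds on $n$ nodes, and asked whether continuity is enough. We prove that every continuous algorithm of this kind needs order $n^3\log(1/\epsilon)$ rounds to reduce the variance by a factor $\epsilon$, already on one fixed graph. The max-degree method matches this bound. The proof replaces linearization by a computation of topological degree. Our fixed-graph bound becomes false if either continuity or the requirement on message order is removed.
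\end{abstract}

\section{Introduction}

This paper determines the worst-case convergence time of a basic class of distributed averaging algorithms. Each agent in a network holds one number, repeatedly broadcasts it, and replaces it by a function of what it holds and what it hears. The numbers should converge to the average of their initial values, even if the links change over time.

Olshevsky and Tsitsiklis \cite{OT10} formalized this class and proved a quadratic lower bound for its differentiable members. We show that, under their definition, the correct order is cubic, and that this remains true when the update functions are merely continuous. We begin with the definition, since one of its clauses plays a central role.

\subsection{Background and definitions}

\noindent {\bf Local averaging algorithms \cite{OT10}:} At time $t=0,1,\ldots$, agent $i\in\{1,\ldots,n\}$ holds $x_i(t)\in\R$ and receives the values of its neighbors in an undirected graph $G(t)$. It then computes
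\begin{equation}\label{update}
x_i(t+1)=f_{i,G(t)}\bigl(x_i(t);\,x_{j_1}(t),\ldots,x_{j_d}(t)\bigr),
\end{equation}
where $j_1,\ldots,j_d$ is a list of these neighbors. The function $f_{i,G}$ may depend in any way on the agent and on the entire graph. The same list is used whenever the same graph recurs, and we call a choice of all the lists an \emph{ordering}. Write $\bar x$ for the average of the entries of a vector $x$. The functions form a \emph{local averaging algorithm} if
\begin{equation}\label{conv}
\lim_{t\to\infty}x_i(t)=\overline{x(0)},\qquad i=1,\ldots,n,
\end{equation}
for every initial vector, for every graph sequence whose infinitely recurring edges form a connected graph, and \emph{for every ordering}. In \cite{OT10} the functions $f_{i,G}$ are required to be differentiable. We require only that they be continuous.

\medskip
\noindent {\bf Remark:} Correctness for every ordering is part of the definition in \cite{OT10}, although the proof there does not use it. It describes agents that hear the values broadcast around them but cannot tell who sent which. Lemma \ref{basic} shows that on a connected graph it forces each update to depend only on the agent's own value and the multiset of received values.

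\medskip
\noindent {\bf Remark:} Different agents may use different functions. The functions need not be monotone, Lipschitz, or invariant under translation or scaling, and a new value may lie far outside the range of the old ones.

\subsection{Examples}

Let $N_i$ be the set of neighbors of agent $i$ in the current graph, and let $d_i=|N_i|$.

\begin{enumerate}
\item The max-degree method (see \cite{OM04,XB04}) is
\[ x_i(t+1)=x_i(t)+\frac{1}{1+\max_k d_k}\sum_{j\in N_i}\bigl(x_j(t)-x_i(t)\bigr). \]
It ignores the order of the messages, and it satisfies Eq.\ (\ref{conv}) by \cite{BHOT05}.
\item The summand may be replaced by a nonlinear function of $x_i(t)$ and $x_j(t)$. For instance, clipping each difference to $[-1,1]$ gives a rule that is continuous but not differentiable.
\item The Metropolis method (see \cite{XB04,O17}) gives the message of $j$ a weight that depends on $d_i$ and $d_j$. It is described in \cite{OT10} as a local averaging algorithm. However, when an agent's weights are unequal, permuting its messages destroys conservation of the sum. So the method does not meet the ordering clause: it needs to know the sender of each message, or to receive a degree along with each value.
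\end{enumerate}

\subsection{Our contribution}

Call a graph sequence \emph{$B$-connected} if the union of $G(kB),\ldots,G((k+1)B-1)$ is connected for every $k\ge0$. Let $\1$ be the all-ones vector and let $V(x)=\|x-\bar x\1\|_2^2$. For $\epsilon\in(0,1)$, the convergence time $T(n,\epsilon)$ is the least integer such that
\[ V(x(t))\le\epsilon V(x(0))\qquad\mbox{for all }t\ge T(n,\epsilon), \]
for all initial vectors, orderings, and $B$-connected sequences. It is infinite if no such integer exists.

We prove that every continuous local averaging algorithm has
\[ T(n,\epsilon)\ge\frac{n^3B}{525}\log\frac1\epsilon\qquad(n\ge30). \]
By a result of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT09}, the max-degree method has $T(n,\epsilon)\le B\lceil 2n^3\log(1/\epsilon)\rceil$. For $\epsilon\le1/2$ it is therefore optimal in this class up to a constant factor. The same holds on networks of maximum degree $\Delta\ge5$, where the optimal order is $\Delta n^2B\log(1/\epsilon)$.

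The closest earlier result is the $\Omega(n^2B\log(1/\epsilon))$ bound of \cite{OT10}, which is proved on the line graph by reduction to the linear case \cite{OT09}. The first open question of \cite{OT10} is whether a quadratic bound holds for piecewise-smooth or continuous updates. We answer it for all continuous updates, under the definition as stated there, and we raise the exponent to its best possible value.

Cubic behavior is familiar for linear methods. It is noted in \cite{NOOT09} for protocols that weight all neighbors equally, and our graph resembles the lollipop graph, on which random walks have cubic hitting time \cite{BW90}. Quadratic lower bounds are known for load balancing restricted to matchings \cite{DFGN17}. With additional memory, linear time is possible on fixed graphs of known size \cite{O17} and, with long messages, on anonymous dynamic networks \cite{DV23}. We know of no earlier superquadratic bound that covers nonlinear local averaging algorithms.

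Our bound is proved on a single fixed graph, and there both hypotheses are needed. If senders can be identified, the lazy Metropolis method takes $O(n^2\log(1/\epsilon))$ rounds on every fixed connected graph \cite{O17}. If continuity is dropped, we show in Section \ref{disc}, using the axiom of choice, that $O(n+\log(1/\epsilon))$ rounds suffice on every fixed connected graph, even with unordered messages. We do not settle the case of continuous updates on the line graph itself.

\section{Formal statement and proof of the main result}

Let $r\ge4$ be even and let $n\ge6(r+1)$. The graph $G_{n,r}$ consists of layers $S_0,\ldots,S_M$, where $M=n-3r$.
\begin{itemize}
\item $S_0=\{a_1,\ldots,a_r,b_1,\ldots,b_r\}$, and every $a_i$ is adjacent to every $b_j$.
\item $S_1=\{c_1,\ldots,c_r\}$, and $c_i$ is adjacent to $a_i$ and $b_i$.
\item $S_2=\{h_1,h_2\}$, where $h_1$ is adjacent to $c_1,\ldots,c_{r/2}$ and $h_2$ is adjacent to $c_{r/2+1},\ldots,c_r$.
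\item $S_3,\ldots,S_M$ are single nodes forming a path, and the node of $S_3$ is adjacent to $h_1$ and $h_2$.
\end{itemize}
There are no other edges. The graph is connected and has maximum degree $r+1$. We number the nodes $1,\ldots,n$ layer by layer, so that the path is $3r+3,\ldots,n$. Let $q=\lfloor n/2\rfloor$ and define $w\in\R^n$ by
\begin{equation}\label{wdef}
w_1=\cdots=w_{n-q}=0,\qquad w_{i+1}-w_i=n-i\quad(n-q\le i<n).
\end{equation}
Since $n-q\ge3r+3$, the vector $w$ changes only across edges of the path.

For an iteration on a fixed graph, let $\tau(\epsilon)$ be the least integer such that $V(x(t))\le\epsilon V(x(0))$ for all $t\ge\tau(\epsilon)$, all initial vectors, and all orderings. Again $\tau(\epsilon)=\infty$ if there is none.

\begin{theorem}\label{main}
Let $r\ge4$ be even, let $n\ge6(r+1)$, and let $f_i:\R^{1+d_i}\to\R$, $i=1,\ldots,n$, be continuous. Suppose that the iteration (\ref{update}) with these functions on the fixed graph $G_{n,r}$ satisfies Eq.\ (\ref{conv}) for every initial vector and every ordering. Then
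\begin{equation}\label{mainbound}
\tau(\epsilon)\ge\frac{rn^2}{50}\log\frac1\epsilon\qquad\mbox{for all }\epsilon\in(0,1).
\end{equation}
Moreover, if $\tau(\epsilon_0)$ is finite for some $\epsilon_0\in(0,1)$, then for every $\mu\in\R$ and $\delta>0$ the trajectory starting at $x(0)=\mu\1+\delta w$ satisfies
\begin{equation}\label{slow}
V(x(t))\ge\Bigl(1-\frac{24}{rn^2}\Bigr)^{2t}V(x(0))\qquad\mbox{for all }t\ge0.
\end{equation}
\end{theorem}

Define $T_\Delta(n,\epsilon)$ in the same way as $T(n,\epsilon)$, but allowing only graphs of maximum degree at most $\Delta$. Thus $T=T_{n-1}$.

\begin{corollary}\label{cor}
Let $n\ge30$, $5\le\Delta\le n-1$, $B\ge1$ and $\epsilon\in(0,1)$. Every continuous local averaging algorithm satisfies
\[ T_\Delta(n,\epsilon)\ge\frac{(\Delta+1)n^2B}{525}\log\frac1\epsilon, \]
and the max-degree method satisfies $T_\Delta(n,\epsilon)\le B\lceil2(\Delta+1)n^2\log(1/\epsilon)\rceil$.
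\end{corollary}

\noindent {\bf Remark:} Fast convergence alone does not limit the step size of a continuous rule. On two nodes, let the second agent pass the amount $\psi(x_2-x_1)$ to the first, where $\psi(d)=Kd$ for $d\ge0$ and $\psi(d)=d/2$ for $d\le0$. For every $K\ge1/2$ this rule reaches the exact average in two rounds. The main task of the proof is to exclude large steps on $G_{n,r}$, including steps that are large only on a tiny set of inputs.

\subsection{Proof of Theorem \ref{main}}

The proof has three parts. First, conservation of the sum under all orderings forces every edge to carry a flow $\phi(x_i,x_j)$, with the same function $\phi$ on all edges. Second, we show that $0<\phi(u,v)<(v-u)/r$ whenever $u<v$. A violation of the upper bound at even one pair would produce a state in which the two sides of $S_0$ exchange their values forever. Third, this bound applies on the path as well, where it makes the motion slow.

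Throughout, the graph is $G_{n,r}$ and the hypotheses of Theorem \ref{main} are in force. Given an ordering, let $f:\R^n\to\R^n$ be the map $x(t)\mapsto x(t+1)$.

\begin{lemma}\label{basic}
The map $f$ fixes every multiple of $\1$ and preserves the sum of the entries. Each $f_i$ is symmetric in its message arguments, so $f$ does not depend on the ordering.
\end{lemma}

\begin{proof}
As in \cite[Lemma 1]{OT10}, the trajectory starting at $u\1$ converges to $u\1$, and the limit of a trajectory of a continuous map is a fixed point. The trajectories starting at $x$ and at $f(x)$ have the same limit, so $x$ and $f(x)$ have the same average. Finally, change the list of agent $i$ only. The other components of $f(x)$ do not change, and neither does the sum. Hence the $i$th component does not change.
\end{proof}

\begin{lemma}\label{flow}
There is a continuous function $\phi:\R^2\to\R$, with $\phi(u,v)=-\phi(v,u)$, such that
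\begin{equation}\label{flowform}
(f(x))_i=x_i+\sum_{j\in N_i}\phi(x_i,x_j)\qquad\mbox{for all }i\mbox{ and }x.
\end{equation}
\end{lemma}

\begin{proof}
Write $N[i]=N_i\cup\{i\}$. Every node $i$ of degree at least two has neighbors $j,k$ with $N[j]\cap N[k]=\{i\}$. Indeed, we may take:
\begin{itemize}
\item for $a_l$, the nodes $c_l$ and $b_m$ with $m\ne l$, and for $b_l$, the nodes $c_l$ and $a_m$ with $m\neq l$;
\item for $c_l$, the node $a_l$ and the neighbor of $c_l$ in $S_2$;
\item for a node of $S_2,\ldots,S_{M-1}$, one neighbor in the preceding layer and one in the next.
\end{itemize}
In the identity $\sum_l (f(x))_l=\sum_l x_l$, the term $(f(x))_i$ is then the only one that can depend on both $x_j$ and $x_k$. Take a difference in $x_j$, and then a difference in $x_k$. All other terms disappear, so the mixed difference of $f_i$ in these two arguments is zero. By the symmetry in Lemma \ref{basic}, this holds for any two message arguments of $f_i$. In other words, the effect of changing one message does not depend on the other messages. Starting from $f_i(u;u,\ldots,u)=u$ and changing the messages one at a time, we obtain
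\[ f_i(u;v_1,\ldots,v_{d_i})=u+\sum_{l=1}^{d_i}\phi_i(u,v_l),\qquad \phi_i(u,v):=f_i(u;v,u,\ldots,u)-u. \]
This formula is trivially true when $d_i=1$. Each $\phi_i$ is continuous, and $\phi_i(u,u)=0$.

Now fix $u\ne v$, and put $s_i=\phi_i(u,v)$ and $s_i'=\phi_i(v,u)$. Give the value $u$ to a set $U$ of nodes and the value $v$ to the rest. Conservation of the sum says that
\[ \Gamma(U):=\sum_{i\in U}\ \sum_{j\in N_i\setminus U}(s_i+s_j')=0. \]
For adjacent $i$ and $j$ it follows that
\[ 0=\Gamma(\{i\})+\Gamma(\{j\})-\Gamma(\{i,j\})=(s_i+s_i')+(s_j+s_j'). \]
Thus $s+s'$ takes opposite values at the two ends of every edge. The graph is connected and contains the triangle $a_1b_1c_1$, so $s'=-s$. The equations $\Gamma(\{i\})=0$ now read $\sum_{j\in N_i}(s_i-s_j)=0$, and on a connected graph these force $s$ to be constant. Hence all the $\phi_i$ equal a single antisymmetric function.
\end{proof}

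\begin{lemma}\label{sign}
If $u<v$, then $\phi(u,v)>0$.
\end{lemma}

\begin{proof}
If $\phi(u,v)=0$ for some $u<v$, every vector with entries in $\{u,v\}$ is a fixed point, which contradicts Eq.\ (\ref{conv}). By continuity, $\phi$ has a constant sign on the half-plane $\{u<v\}$. If that sign were negative, an agent holding the smallest value could never increase it. Then $\min_i x_i(t)$ would be nonincreasing, and Eq.\ (\ref{conv}) would fail for every nonconstant $x(0)$.
\end{proof}

The next lemma uses the Brouwer degree $\deg(F,\Omega)$ at the value $\0$. It is defined for a bounded open subset $\Omega$ of a finite-dimensional real vector space and a continuous map $F$ from $\overline\Omega$ to that space with no zeros on $\partial\Omega$. It is unchanged by homotopies that have no zeros on $\partial\Omega$. If $F$ is linear and invertible and $\0\in\Omega$, it equals the sign of $\det F$. We also need the following special case of a theorem of Zabreiko and Krasnosel'skii \cite{ZK71} and Steinlein \cite{S72}; see also \cite{MN08}.

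\medskip
\noindent{\bf The mod $p$ theorem.} \emph{Let $g:\R^N\to\R^N$ be continuous with $g(\0)=\0$, and let $p$ be a prime. Suppose that $\0$ is the only fixed point of the $p$th iterate $g^p$. Then, for every bounded open set $\Omega$ containing $\0$,}
\[ \deg(I-g,\Omega)\equiv\deg(I-g^p,\Omega)\pmod p. \]

\begin{lemma}\label{gain}
Suppose that $\tau(\epsilon_0)<\infty$ for some $\epsilon_0\in(0,1)$. Then $\phi(u,v)<(v-u)/r$ for all $u<v$.
\end{lemma}

\begin{proof}
Suppose that $\phi(\mu-\delta,\mu+\delta)\ge2\delta/r$ for some $\mu\in\R$ and $\delta>0$. Replacing $f(x)$ by $(f(\mu\1+\delta x)-\mu\1)/\delta$ preserves all the hypotheses. We may therefore assume that
\begin{equation}\label{big}
\phi(-1,1)\ge2/r.
\end{equation}

Let $X$ be the space of vectors that take one value $\alpha$ on all the nodes $a_l$, one value $\beta$ on all the nodes $b_l$, and one value $z_j$ on $S_j$ for each $j\ge1$. Let $X_0$ be the subspace of $X$ with zero sum. Define $\Omega\subset X_0$ by the inequalities
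\begin{equation}\label{box}
|\beta-\alpha|<2,\qquad\Bigl|z_1-\frac{\alpha+\beta}2\Bigr|<1,\qquad|z_{j+1}-z_j|<1\quad(1\le j<M).
\end{equation}
These linear forms vanish simultaneously exactly on the multiples of $\1$. So $\Omega$ is a bounded open neighborhood of $\0$ in $X_0$.

Let $\sigma$ be the linear map that exchanges the entries at $a_l$ and $b_l$ for every $l$. It comes from an automorphism of the graph, so it commutes with $f$ by Eq.\ (\ref{flowform}). For a continuous antisymmetric function $\psi$, let $f_\psi$ be the map (\ref{flowform}) with $\psi$ in place of $\phi$, and set
\[ D_\psi(x)=x-\sigma f_\psi(x). \]
By the construction of the graph, $f_\psi$ maps $X$ into $X$. It also preserves sums, so $D_\psi$ maps $X$ into $X_0$. We evaluate $\deg(D_\phi,\Omega)$ in two ways.

\smallskip
\emph{Step 1: the degree is $1$ modulo an odd prime.} Let $g$ be the restriction of $\sigma f$ to $X_0$, and let $p\ge\tau(\epsilon_0)$ be an odd prime. For $x\in X_0$,
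\[ \|g^p(x)\|_2=\|f^p(x)\|_2\le\sqrt{\epsilon_0}\,\|x\|_2. \]
Hence $x-\theta g^p(x)\ne\0$ whenever $x\ne\0$ and $\theta\in[0,1]$. It follows that $\0$ is the only fixed point of $g^p$ and that $\deg(I-g^p,\Omega)=1$. By the mod $p$ theorem,
\begin{equation}\label{one}
\deg(D_\phi,\Omega)\equiv1\pmod p.
\end{equation}

\smallskip
\emph{Step 2: recentering does not change the degree.} If $y\in X$ and $D_\phi(y)=\0$, then $f(y)=\sigma y$, and so $f^2(y)=y$. By Eq.\ (\ref{conv}), $y$ is a multiple of $\1$. Therefore the homotopy
\[ x\mapsto D_\phi\Bigl(x-\theta\,\frac{\alpha+\beta}2\,\1\Bigr),\qquad\theta\in[0,1], \]
has no zeros in $X_0\setminus\{\0\}$. Writing $\hat x=x-\frac{\alpha+\beta}2\1$, we conclude that $x\mapsto D_\phi(\hat x)$ has the same degree on $\Omega$ as $D_\phi$.

\smallskip
\emph{Step 3: the flow can be deformed to a linear one.} For $\theta\in[0,1]$, let
\[ \psi(u,v)=(1-\theta)\phi(u,v)+\theta(v-u). \]
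This function is antisymmetric and is positive for $u<v$. By Eq.\ (\ref{big}), it satisfies $\psi(-1,1)\ge2/r$. We claim that $D_\psi(\hat x)\ne\0$ for all $x\in\partial\Omega$.

Suppose otherwise, and let $\alpha,\beta,z_j$ now denote the values of $\hat x$. The forms in Eq.\ (\ref{box}) take the same values at $x$ and at $\hat x$, so $\alpha=-\beta$ and $|\beta|\le1$. Since $f_\psi(\hat x)=\sigma\hat x$, no agent outside $S_0$ changes its value. For the agent in $S_M$ this gives $z_M=z_{M-1}$. Proceeding through $S_{M-1},\ldots,S_2$, we get
\[ z_M=z_{M-1}=\cdots=z_1. \]
For an agent in $S_1$ we then get $\psi(z_1,\alpha)+\psi(z_1,\beta)=0$. So either $z_1$ lies strictly between $\alpha$ and $\beta$, or $z_1=\alpha=\beta=0$. In both cases $|z_1|<1$.

All the inequalities (\ref{box}) other than the first thus hold strictly. Because $x\in\partial\Omega$, we must have $\{\alpha,\beta\}=\{-1,1\}$. An agent of $S_0$ holding $-1$ then moves to
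\[ -1+r\,\psi(-1,1)+\psi(-1,z_1)>1, \]
whereas $f_\psi(\hat x)=\sigma\hat x$ requires it to move to exactly $1$. This proves the claim.

\smallskip
\emph{Step 4: the linear map has degree $-1$.} At $\theta=1$ we have $D_\psi=D:=I-\sigma(I-L)$, where $L$ is the Laplacian matrix of the graph. Since $D\1=\0$, we have $D\hat x=Dx$. By Steps 2 and 3, $\deg(D_\phi,\Omega)=\deg(D,\Omega)$.

Let $\xi$ equal $-1$ on the nodes $a_l$, $+1$ on the nodes $b_l$, and $0$ elsewhere. Then $X_0=X_+\oplus\R\xi$, where $X_+=\{x\in X_0:\sigma x=x\}$. The subspace $X_+$ is invariant under $L$. On it $D=L$, which is positive definite because the graph is connected and $X_+$ is orthogonal to $\1$. On the other hand, $L\xi=(2r+1)\xi$ and $\sigma\xi=-\xi$, so $D\xi=(1-2r)\xi$. The determinant of $D$ on $X_0$ is therefore negative, and $\deg(D_\phi,\Omega)=-1$. As $p$ is odd, this contradicts Eq.\ (\ref{one}).
\end{proof}

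Let ${\cal C}$ be the set of vectors that take a single value $z_j$ on each layer $S_j$, including $S_0$, with $z_0\le z_1\le\cdots\le z_M$. Every $x\in{\cal C}$ satisfies $x_1\le\cdots\le x_n$, and $w\in{\cal C}$. Define
\[ W(x)=\sum_{i=1}^n(w_i-\bar w)\,x_i. \]

\begin{lemma}\label{cone}
Under the assumption of Lemma \ref{gain}, every $x\in{\cal C}$ satisfies
\[ f(x)\in{\cal C}\qquad\mbox{and}\qquad W(f(x))\ge\Bigl(1-\frac{24}{rn^2}\Bigr)W(x). \]
\end{lemma}

\begin{proof}
For $0\le j<M$, each node of $S_j$ has one neighbor in $S_{j+1}$, and each node of $S_{j+1}$ has the same number $\nu_j\in\{1,2,r/2\}$ of neighbors in $S_j$. Put $J_j=\phi(z_j,z_{j+1})$. By Lemmas \ref{sign} and \ref{gain},
\[ 0\le J_j\le(z_{j+1}-z_j)/r. \]
The edges inside $S_0$ carry no flow. So $f(x)$ is constant on $S_j$, with value $z_j'=z_j+J_j-\nu_{j-1}J_{j-1}$, where the terms with index $-1$ or $M$ are omitted. Since $1+\nu_j\le r$,
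\[ z_{j+1}'-z_j'\ge z_{j+1}-z_j-(1+\nu_j)J_j\ge0. \]
Thus $f(x)\in{\cal C}$.

By Eqs.\ (\ref{wdef}) and (\ref{flowform}) and Lemma \ref{gain},
\begin{equation}\label{drop}
W(x)-W(f(x))=\sum_{i=n-q}^{n-1}(n-i)\,\phi(x_i,x_{i+1})\le\frac1r\sum_{i=n-q}^{n-1}(n-i)(x_{i+1}-x_i).
\end{equation}
Summation by parts gives
\[ W(x)=\sum_{i=1}^{n-1}(n-i)(x_{i+1}-x_i)(m_i-\bar w), \]
where $m_i$ is the average of $w_{i+1},\ldots,w_n$. Since $w$ is nondecreasing, $m_i$ is nondecreasing in $i$ and is at least $\bar w$. In particular, all the terms are nonnegative. The sum of the entries of $w$ is $Q=1^2+\cdots+q^2$, so for $i\ge n-q$,
\[ m_i-\bar w\ge\frac Qq-\frac Qn=\frac{(q+1)(2q+1)}6\cdot\frac{n-q}n\ge\frac{n^2}{24}. \]
Here we used $q+1\ge n/2$, $2q+1\ge n$ and $n-q\ge n/2$. The right-hand side of Eq.\ (\ref{drop}) is therefore at most $24\,W(x)/(rn^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
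If $\tau(\epsilon)=\infty$ for all $\epsilon\in(0,1)$, there is nothing to prove. Otherwise Lemma \ref{cone} applies. Let $\rho=1-24/(rn^2)$ and $x(0)=\mu\1+\delta w\in{\cal C}$. Then $W(x(0))=\delta V(w)$ and $V(x(0))=\delta^2V(w)>0$. By the Cauchy--Schwarz inequality and Lemma \ref{cone},
\[ \sqrt{V(w)\,V(x(t))}\ge W(x(t))\ge\rho^t\,\delta V(w), \]
which is Eq.\ (\ref{slow}). If $\tau(\epsilon)$ is finite, it follows that $\rho^{2\tau(\epsilon)}\le\epsilon$. Since $rn^2\ge3600$, we have $\log(1/\rho)\le(1-\rho)/\rho\le25/(rn^2)$, and Eq.\ (\ref{mainbound}) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $r$ be the largest even integer with $r+1\le\min\{\Delta,n/6\}$. Then $r\ge4$ and $r+3>(\Delta+1)/6$, so
\[ \Delta+1<6r+18\le10.5\,r. \]

We first check that the algorithm does nothing on the empty graph $G_0$. Consider the sequence $G_0,G_{n,r},G_{n,r},\ldots$. The limit is the average of $x(0)$, and it is also the average of $x(1)$. Hence $\sum_i f_{i,G_0}(x_i)=\sum_i x_i$ for all $x$, which means that $f_{i,G_0}(u)=u+\kappa_i$ for some constants $\kappa_i$. Convergence along the sequence that alternates between $G_0$ and $G_{n,r}$ forces $\kappa_i=0$.

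Now let $G(t)=G_{n,r}$ when $t\equiv B-1\pmod B$, and let $G(t)=G_0$ otherwise. This sequence is $B$-connected and its degrees are at most $\Delta$. Its trajectories are $x(t)=f^{\lfloor t/B\rfloor}(x(0))$. Thus $T_\Delta(n,\epsilon)\ge B\tau(\epsilon)$, and the lower bound follows from Eq.\ (\ref{mainbound}).

For the upper bound we use \cite[Lemmas 1, 3 and 5]{NOOT09}. Consider a linear iteration on a $B$-connected sequence whose matrices are doubly stochastic, with all edge weights and diagonal entries at least $\eta$. Those lemmas state that $V$ is nonincreasing and that
\[ V(x((k+1)B))\le\Bigl(1-\frac{\eta}{2n^2}\Bigr)V(x(kB)). \]
The max-degree method satisfies these assumptions with $\eta=1/(\Delta+1)$.
\end{proof}

\noindent {\bf Remark:} Linearization produces slow initial vectors that depend on the algorithm and may have to be extremely close to consensus. The vectors in Theorem \ref{main} are explicit and can have any size, so the theorem also bounds the absolute error. Take $x(0)=w/w_n\in[0,1]^n$. At least half of its entries are zero, and its average is $(2q+1)/(3n)\ge1/3$. Hence $V(x(0))\ge n/18$. Whenever Eq.\ (\ref{slow}) applies, we obtain
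\[ \max_i\bigl|x_i(t)-\overline{x(0)}\bigr|\ge\frac15\Bigl(1-\frac{24}{rn^2}\Bigr)^t. \]

\medskip
\noindent {\bf Remark:} For differentiable updates, the degree argument can be avoided. By Lemma \ref{basic}, the Jacobian of $f$ at $\0$ has the form $I-\mathrm{diag}(\eta_1,\ldots,\eta_n)L$, and conservation of the sum makes the $\eta_i$ equal. The linearization method of \cite{OT10} then reduces the problem to a linear iteration with a constant edge weight.

\section{Continuity cannot be omitted}\label{disc}

Smoothness is imposed in \cite{OT10} partly to prevent agents from hiding extra data inside a real number. It is not immediate that such data can be used here, because the initial values are arbitrary, the sum must be preserved exactly, and the messages are unordered. The next result shows that it can be done on a fixed graph. The construction uses the axiom of choice and serves only to show that Theorem \ref{main} needs a regularity assumption.

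\begin{theorem}\label{hamel}
For every connected graph $G$ on $n\ge2$ nodes, there is an antisymmetric function $\phi:\R^2\to\R$, not required to be continuous, such that the iteration (\ref{flowform}) on the fixed graph $G$ converges to the average and satisfies $\tau(\epsilon)\le3n+\log(1/\epsilon)$ for all $\epsilon\in(0,1)$.
\end{theorem}

We combine two known devices. Step sizes equal to the reciprocals of the Laplacian eigenvalues give exact averaging in finitely many rounds (see \cite{HJOV14} and the references there). The agents can agree on which step size to use through counters that are set to one more than the largest counter in sight, as in self-stabilizing clock synchronization \cite{GH90}. We hide the counters in the values.

\begin{proof}
Choose a basis of $\R$ over $\mathbb{Q}$ consisting of positive numbers. Partition it into sets $H_0,H_1,\ldots$, each with the cardinality of $\R$. The \emph{level} $\ell(u)$ of a real number $u\neq0$ is the largest $k$ such that an element of $H_k$ occurs in the expansion of $u$, and $\ell(0)=0$. List the nonzero eigenvalues of the Laplacian $L$ of $G$, with multiplicity, as $\lambda_0,\ldots,\lambda_{n-2}$, and extend this list periodically. Let $\delta\in(0,1)$ be a constant to be chosen below.

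For $u<v$, put $k=\max\{\ell(u),\ell(v)\}$. Assign to the pair an element $e(u,v)\in H_{k+1}$, in such a way that distinct pairs receive distinct elements. Let $\phi(u,v)$ be a positive rational multiple of $e(u,v)$ with
\begin{equation}\label{approx}
\Bigl|\frac{\phi(u,v)}{v-u}-\frac1{\lambda_k}\Bigr|\le\delta.
\end{equation}
Extend $\phi$ by antisymmetry. The iteration preserves sums and fixes constant vectors, so we may assume that $x(0)$ is not constant.

Call an agent \emph{active} if some neighbor holds a different value. In the update of an active agent $i$, distinct neighboring values other than $x_i(t)$ contribute nonzero multiples of distinct basis elements. The contributions of highest level have level greater than $\ell(x_i(t))$, so they cannot cancel. Hence
\begin{equation}\label{clock}
\ell(x_i(t+1))=1+\max_{j\in N[i]}\ell(x_j(t)).
\end{equation}
Moreover, every basis element of highest level in $x_i(t+1)$ has the form $e(u,v)$. We have $x_i(t)=u$ if its coefficient is positive, and $x_i(t)=v$ if it is negative. So the new value of an active agent determines its old value.

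It follows that neighbors with different values continue to have different values, and active agents stay active. An inactive agent keeps its value, whereas an active agent changes its value by Eq.\ (\ref{clock}). Thus an inactive neighbor of an active agent becomes active in the next round. All agents are therefore active from time $n-1$ on. By Eq.\ (\ref{clock}), from time $2(n-1)$ on they all have the same level, which increases by one in each round.

Each round can be written as $x(t+1)=(I-L_t)x(t)$, where $L_t$ is a symmetric weighted Laplacian. Its weights are the ratios in Eq.\ (\ref{approx}); an edge whose ends hold the same value, of level $k$, is given the weight $1/\lambda_k$. Consequently $\|I-L_t\|_2\le K$ for some $K\ge1$ that depends only on $G$.

From time $2(n-1)$ on, all the weights in a given round are within $\delta$ of the same number $1/\lambda_k$, and $k$ advances by one per round. The product of the matrices $I-L/\lambda_k$ over any $n-1$ consecutive values of $k$ vanishes on the vectors orthogonal to $\1$. We can therefore choose $\delta$, depending only on $G$, so that any $n-1$ consecutive such rounds multiply $\|x-\bar x\1\|_2$ by at most $\gamma=K^{-3n}\exp(-4n)$.

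For $t\ge3n$, write $t=(2+j)(n-1)+s$ with $j\ge1$ and $0\le s<n-1$. Then $t\le4nj$, and
\[ \sqrt{V(x(t))/V(x(0))}\le K^{3n}\gamma^j\le \exp(-4nj)\le \exp(-t). \]
This proves convergence to the average and the bound on $\tau(\epsilon)$.
\end{proof}

\section{Conclusions}

For continuous, time-invariant averaging algorithms with one real state per agent and unordered messages, the optimal worst-case convergence time is of order $n^3B\log(1/\epsilon)$, and the max-degree method attains it. Neither nonlinearity nor knowledge of the whole graph gains more than a constant factor. Several questions are not answered by our arguments.

\begin{enumerate}
\item Do continuous updates need order $n^2$ rounds on the fixed line graph, with or without the ordering clause? With the clause, the case $r=4$ of Theorem \ref{main} gives this bound for a line with fourteen extra nodes attached at one end.
\item On which fixed graphs is a constant edge weight optimal, up to a constant factor, among continuous rules with unordered messages? Lemma \ref{gain} relies on a symmetry of $G_{n,r}$ that most graphs lack.
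\item Does the cubic bound of Corollary \ref{cor} hold without continuity? The rule of Theorem \ref{hamel} is designed for one graph, and we do not claim that it converges when the graph varies.
\end{enumerate}

\end{document}
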